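\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\F{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\E{\mathbb{E}}
\def\cQ{\mathcal{Q}}
\def\cH{\mathcal{H}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cv{\boldsymbol{c}}
\def\gv{\boldsymbol{g}}
\def\av{\boldsymbol{a}}
\def\xv{\boldsymbol{x}}
\def\yv{\boldsymbol{y}}
\def\Cov{\mathrm{Cov}}

\begin{document}
\sloppy

\title{Shuffling Before the Stragglers Are Known:\\ The Asymptotic Load Region of Linear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a map-shuffle-reduce system with stragglers, coded shuffling normally starts once the first $q$ of the $K$ servers have completed the map phase. This work asks how much of it can be done earlier, while the identity of these servers is still unknown. A matrix is multiplied by linearly independent input vectors, and its rows are stored with a linear code. Shuffling takes place in a fixed number of rounds, each triggered when a fixed fraction of the servers has finished, and unfinished servers buffer what they hear. For a fixed storage fraction and $K\to\infty$, the region of worst-case per-round loads achievable by linear shuffling is determined exactly, over all linear storage codes. It is attained by the concatenated code of Zhang and Simeone, with output columns multicast speculatively to servers that may never finish. In this setting a fraction $q/K$ of the shuffle, and no more, can be sent early without increasing the total load. For two rounds the trade-off is given in closed form, and any two loads achievable by nonlinear shuffling are shown to be achievable by linear shuffling once both are multiplied by $e/(e-1)$.
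\end{abstract}

\section{Introduction}

Consider $K$ servers that share a multicast link and have to produce the columns of $\mathbf{Y}=\mathbf{AX}$. Every server knows $\mathbf{X}$ and stores linear combinations of the rows of $\mathbf{A}$, amounting to a fraction $\mu$ of that matrix. Computing times are random, and the job is to be completed by whichever $q$ servers turn out to be fastest.

In the map-shuffle-reduce implementation of \cite{LMA}, each server multiplies its rows by $\mathbf{X}$ in the \emph{map phase}. The first $q$ servers to finish divide the columns of $\mathbf{Y}$ among themselves, exchange coded messages in the \emph{shuffling phase}, and decode their columns in the \emph{reduce phase}. A larger $q$ means a longer wait, but also a shorter shuffle, since each message can then serve more servers \cite{MN,LMYA}. The link is idle during the wait.

Zhang and Simeone \cite{ZS} improved this trade-off by observing that, when a Maximum Distance Separable (MDS) code is concatenated with a repetition code, the repetitions also correct erasures. Other work has considered the decoding cost \cite{SGR} and general functions with uncoded storage \cite{YWYT}. In the related problem of caching with offline users \cite{MT}, coded placement attains the load that the optimal uncoded-placement scheme would have with the active users alone \cite{Tun}. In all of these models, communication begins after the receivers are known. The map and shuffling phases do overlap in \cite{YLMA}, but without stragglers.

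The code of \cite{ZS} suggests a different use of the waiting time. In a large system, it can place almost $K\mu$ copies of each row while a small fraction of the servers already holds enough rows to compute all of $\mathbf{Y}$. These few servers could start the shuffle, although they do not know who its receivers will be. How much is such a transmission worth?

In this paper, the question is answered for linear shuffling, in the limit $K\to\infty$ with $\mu$ and the number of rounds fixed. The inputs are assumed to be linearly independent, and servers can buffer messages while they compute. We show that the shared link is then worth exactly as much as $K$ private links of equal rate, one to each server, finished or not, that carry \emph{uncoded} columns. This yields the whole region of per-round loads (Proposition~\ref{p:region}). It implies that the largest fraction of the shuffle that can be advanced at no cost in total load is $q/K$ (Proposition~\ref{p:free}), and it gives the two-round trade-off in closed form (Proposition~\ref{p:two}). For nonlinear shuffling in two rounds we obtain an approximate converse (Proposition~\ref{p:nonlin}).

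Section~\ref{s:model} sets up the multi-round model and recalls the code of \cite{ZS}. Section~\ref{s:main} gives an example, the results and their proofs. Section~\ref{s:end} lists what remains open.

\textbf{Notation:} We write $[P]=\{1,\dots,P\}$ and $(x)^+=\max\{x,0\}$. The indicator of an event is $1\{\cdot\}$, and $H(\cdot)$ is entropy. Asymptotic notation refers to $K\to\infty$.

\section{System Model and Background}\label{s:model}

\subsection{System Model}

Let $\mathbf{A}\in\F_{2^T}^{m\times n}$, and let $\mathbf{X}\in\F_{2^T}^{n\times N}$ be a fixed matrix with linearly independent columns $\xv_1,\dots,\xv_N$. The outputs are $\yv_j=\mathbf{A}\xv_j$. As $\mathbf{A}$ varies, $\mathbf{Y}$ ranges over all $m\times N$ matrices. Server $k\in[K]$ stores $\mathbf{E}_k\mathbf{A}$, where the encoding matrix $\mathbf{E}_k$ is a design choice with at most $\mu m$ rows.

\emph{Map phase:} Server $k$ computes its Intermediate Values (IVs) $\mathbf{E}_k\mathbf{Y}$. Fix thresholds $q_1<\dots<q_B=q$, and put $q_0=0$ and $q_{B+1}=K$. Let $\cQ_b$ be the set of the first $q_b$ servers to finish. We call $\cQ_b\setminus\cQ_{b-1}$ the $b$th \emph{batch}, so that batch $B+1$ consists of the stragglers. The \emph{history} at round $b$ is $\cH_b=(\cQ_1,\dots,\cQ_b)$.

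\emph{Shuffling phase:} There are $B$ rounds. In round $b$, the servers in $\cQ_b$ multicast functions of their IVs and of the earlier messages. These functions and their lengths may depend on $\cH_b$. All $K$ servers record the messages. Shuffling is \emph{linear} if every transmitted bit is a modulo-two sum of IV bits of its sender and earlier transmitted bits. This includes all $\F_{2^T}$-linear schemes.

\emph{Reduce phase:} Each column is assigned to one server in $\cQ_B$, according to a rule that depends on $\cH_B$. As in \cite{ZS}, the assignment need not be balanced. Each server must recover its columns from its IVs and the messages, for every $\mathbf{A}$ and every history. The case $B=1$ is the setting of \cite{ZS}.

\emph{Performance criteria:} The load $L_b$ is the number of bits sent in round $b$, maximized over histories and divided by $mT$. We measure it against
\begin{equation}
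L_0=\frac{N(1-\mu)}{K\mu},
\end{equation}
which for integer $K\mu$ is the load of coded shuffling without stragglers \cite{LMYA}. Throughout, $\mu\in(0,1)$, $B$ and $0<z_1<\dots<z_B<1$ are fixed, and $q_b=\lfloor z_bK\rfloor$. A vector $\cv=(c_1,\dots,c_B)\ge 0$ is \emph{achievable} if there are schemes for all large $K$, with $m,n,N,T$ allowed to depend on $K$, such that
\begin{equation}
\limsup_{K\to\infty} L_b/L_0\le c_b\qquad\text{for all } b\in[B].
\end{equation}
Let $\cL$ be the set of achievable vectors, and $\cL_{\rm lin}$ the set of those achievable with linear shuffling. A diagonal argument shows that both sets are closed.

\subsection{Background}\label{s:back}

The concatenated code of \cite{LMA,ZS} applies an $(r_1m,m)$ MDS code to the rows of $\mathbf{A}$. It then splits the coded rows into equal parts $\mathbf{C}_{\mathcal K}$, one for each $r_2$-subset $\mathcal K$ of $[K]$, and stores $\mathbf{C}_{\mathcal K}$ at the servers in $\mathcal K$. The storage constraint is $r_1r_2\le K\mu$. As noted in \cite[Proposition~1]{ZS}, any $q'$ servers hold at least $m$ distinct coded rows if
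\begin{equation}\label{e:zs}
\binom{K-q'}{r_2}\Big/\binom{K}{r_2}\le 1-\frac1{r_1},
\end{equation}
because the left side is the fraction of parts that they miss. This condition is used in \cite{ZS} with $q'=q$. We shall use it with $q'=q_1$.

Sending data before the requests are known is studied in \cite{WLG}. For a single receiver and independent items, it is optimal there to send the most popular items uncoded \cite[Proposition~1]{WLG}. Our result has a similar flavour, but here the early message is shared by many receivers, it interacts with their coded side information, and the requests are themselves a design choice. Giving one task to several servers in the hope that one is fast is the familiar idea of backup tasks \cite{DG}.

\section{Speculative Shuffling Based on Concatenated Coding}\label{s:main}

A coded message can be addressed to a server that is still computing. If the server finishes in time, it cancels the interference and decodes. If not, the other receivers of the message are unaffected. We illustrate this on an example, state the results, and then give the general scheme and the converse.

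\subsection{Illustrative Example}

Take the code of \cite[Section~III-A]{ZS}, with $K=6$, $q=4$, $\mu=1/2$, $m=20$, $r_1=1$ and $r_2=3$. Each set $\mathcal K$ of three servers stores one row $\av_{\mathcal K}$. The shuffle in \cite{ZS} sends 76 symbols for 12 columns, hence 228 symbols for $N=36$. We add an early round with $q_1=3$. By symmetry, let $\cQ_1=\{1,2,3\}$ and $\cQ_2=\{1,2,3,4\}$.

\emph{First round:} Each of the six servers $k$ is tentatively given six inputs $\xv_{k,1},\dots,\xv_{k,6}$. For each of the 15 sets $\cS$ of four servers and each $i\in[6]$, one server $l\in\cS\cap\cQ_1$ sends
\[
\bigoplus_{k\in\cS\setminus\{l\}}\av_{\cS\setminus\{k\}}\xv_{k,i}.
\]
The $a=|\cS\cap\cQ_1|$ possible senders take equal turns. This uses 90 symbols.

\emph{Second round:} Server 4 can now decode its six columns. The 12 columns of servers 5 and 6 are shuffled as in \cite{ZS}, with 76 symbols. In each $\cS$, every member of $\cS\cap\cQ_1$ still lacks the $6/a$ IVs of the turns in which it was the sender, and the other members of $\cS$ know these IVs. If $4\in\cS$, server 4 supplies them with $6/a$ sums. There are one, six and three such sets with $a=3,2,1$, which costs $2+18+18=38$ symbols. Of the other sets, two have $a=3$ and need three pairwise sums each, and three have $a=2$ and need six uncoded IVs each. This costs 24 symbols.

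The total is $90+76+38+24=228$, as before. However, only 138 symbols remain to be sent after the fourth server finishes.

\subsection{Main Results}

A \emph{plan} $\pi=(\theta;d_1,\dots,d_{\theta-1})$ consists of a round $\theta\in[B]$ and nonnegative integers $d_b$. It prescribes the treatment of one column. The column is \emph{open} at round $b$ if no server to which it was addressed in an earlier round belongs to $\cQ_b$. In a round $b<\theta$, an open column is addressed to $d_b$ unfinished servers. In round $\theta$, an open column is addressed to one finished server. Define
\begin{equation}\label{e:plan}
\sigma_b=\prod_{a<b}\Big(\frac{1-z_b}{1-z_a}\Big)^{d_a}\ \ (b\le\theta),\qquad
s_b(\pi)=d_b\sigma_b\ \ (b<\theta),\qquad u_\theta(\pi)=\sigma_\theta,
\end{equation}
and let all other $s_b(\pi)$ and $u_b(\pi)$, $b\in[B]$, be zero. For randomly chosen addressees and large $K$, $\sigma_b$ is the probability that the column is open at round $b$. Thus $s_b$ and $u_b$ are the expected numbers of deliveries in round $b$ to unfinished and to finished servers.

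Let $\cP$ be the closure of the set of $\cv$ for which some random plan $\pi$, taking finitely many values, satisfies
\begin{equation}\label{e:cap}
\E s_b(\pi)\le(1-z_b)c_b,\qquad \E u_b(\pi)\le z_bc_b\qquad\text{for all } b\in[B].
\end{equation}
All four propositions below refer to the model and the limit of Section~\ref{s:model}.

\begin{proposition}\label{p:region}
The load region of linear shuffling is $\cL_{\rm lin}=\cP$. All of it is achieved with the concatenated code with $r_1=1+1/q_1$ and $r_2=\lfloor K\mu/r_1\rfloor$.
\end{proposition}
\begin{proof}
See Sections~\ref{s:scheme} and~\ref{s:conv}.
\end{proof}

\begin{remark}
Conditions \eqref{e:cap} say that each server can be sent $c_bN/K$ columns in round $b$. The normalized region does not depend on $\mu$. For $B=1$ it is $c_1\ge1/z_1$, so the best load without early rounds is asymptotically $N(1-\mu)/(q\mu)$.
\end{remark}

\begin{proposition}\label{p:free}
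Let $B\ge2$. Every $\cv\in\cL_{\rm lin}$ satisfies $\sum_bc_b\ge1/z_B$. A vector $\cv\ge0$ with $\sum_bc_b=1/z_B$ belongs to $\cL_{\rm lin}$ if and only if $\sum_{b<B}c_b\le1$, that is, if and only if at most a fraction $z_B=\lim q/K$ of the load precedes the last round.
\end{proposition}

For two rounds, put
\begin{equation}
\rho=\frac{1-z_2}{1-z_1},\qquad w=1-z_1c_1,\qquad x=\frac{(1-z_1)c_1}{w}\quad(\text{if } w>0),
\end{equation}
and let $\psi$ be the piecewise linear function on $[0,\infty)$ that interpolates the values $\psi(d)=\rho^d$, $d=0,1,2,\dots$

\begin{proposition}\label{p:two}
Let $B=2$. A vector $\cv\ge0$ belongs to $\cL_{\rm lin}$ if and only if $w\le0$ or
\begin{equation}\label{e:two}
z_2c_2\ge w\,\psi(x).
\end{equation}
\end{proposition}

\begin{proposition}\label{p:nonlin}
Let $B=2$, and let $\cv\in\cL$ be achievable with arbitrary shuffling functions. Then $\frac{e}{e-1}\cv\in\cL_{\rm lin}$. Moreover, if $w>0$, then
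\begin{equation}\label{e:nonlin}
z_2c_2\ge e^{-0.6/w}\,w\,\rho^{x}.
\end{equation}
\end{proposition}
\begin{proof}
Propositions~\ref{p:free}--\ref{p:nonlin} are derived in Section~\ref{s:cor}.
\end{proof}

\begin{remark}
Let $\ell_b=z_2c_b$ be the two loads relative to the best one-round load. If $z_2\to0$ and $z_1/z_2\to0$, the boundary \eqref{e:two} tends to
\[
\ell_2=e^{-\ell_1}.
\]
So even when almost all servers straggle and almost none of the receivers is known, an early message as long as the usual shuffle removes $63\%$ of that shuffle. One might hope for $\ell_1+\ell_2=1$, through an early message that acts like a set of parity checks and is completed later for whichever servers finish. This is impossible even with nonlinear shuffling, since in the same limit \eqref{e:nonlin} gives $\ell_2\ge0.54\,e^{-\ell_1}$.
\end{remark}

As a numerical illustration, take the shifted exponential computing times of \cite{LMA,ZS}. For large $K$, a fraction $z=1-e^{-\tau}$ of the servers has finished at time $\mu N(1+\tau)$. Suppose that the link carries the load $L_0$ in time $\mu N$, and let the shuffle end at time $\mu N(1+\tau^*)$.
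\begin{itemize}
\item With one round and the best choice of $q$, we get $\tau^*=\min_\tau\{\tau+1/(1-e^{-\tau})\}\approx2.58$.
\item Plans that address only finished servers need $\sum_bz_bc_b\ge1$. With any number of rounds this forces $\int_0^{\tau^*}(1-e^{-\tau})d\tau\ge1$, so $\tau^*\ge1.84$.
\item With speculation, two rounds with $z_1\to0$, $c_1=1$ and $z_2=1-1/e$ already give $\tau^*=e/(e-1)\approx1.58$.
\end{itemize}

\subsection{General Scheme and Achievability in Proposition~\ref{p:region}}\label{s:scheme}

\emph{Map phase:} Use the code of Section~\ref{s:back} with the stated $r_1$ and $r_2$. Take $m$ divisible enough for all splittings below, and $T$ large enough for the MDS code to exist. For $q'=q_1$, the left side of \eqref{e:zs} is at most $(1-q_1/K)^{r_2}$, which is exponentially small in $K$. The right side is $1/(q_1+1)$. Hence, for large $K$, the parts $\mathbf{C}_{\mathcal K}$ with $\mathcal K\cap\cQ_1\ne\emptyset$ contain at least $m$ coded rows.

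\emph{One slot:} A slot addresses an arbitrary column $j_k$ to each server $k\in[K]$, with only the servers in $\cQ_1$ transmitting. For each set $\cS$ of $r_2+1$ servers, let $a=|\cS\cap\cQ_1|$, and let $U_k=\mathbf{C}_{\cS\setminus\{k\}}\xv_{j_k}$ for $k\in\cS$. Every member of $\cS$ other than $k$ knows $U_k$ once it has finished. If $a=0$, nothing is sent. If $a=1$, the server $l\in\cS\cap\cQ_1$ sends $\sum_{k\ne l}U_k$. If $a\ge2$, each $U_k$ is cut into $a-1$ equal pieces, which are allotted to distinct servers in $(\cS\cap\cQ_1)\setminus\{k\}$. Each server in $\cS\cap\cQ_1$ then sends the sum of the pieces allotted to it.

When server $k$ has finished, it can cancel all terms but its own. It thus knows $\mathbf{C}_{\mathcal K}\xv_{j_k}$ for every $\mathcal K$ that meets $\cQ_1$, and it decodes $\yv_{j_k}$. The load of the slot is at most
\begin{equation}\label{e:slot}
r_1\frac{K-r_2}{r_2+1}\,\E\Big[1+\frac1{\max\{a-1,1\}}\Big]=\frac{1-\mu}{\mu}+o(1).
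\end{equation}
Here the expectation is over a uniform $\cS$, for which $a$ is hypergeometric and tends to infinity in probability.

\emph{Shuffling phase:} Let a random plan satisfy \eqref{e:cap}. A random \emph{seed} consists of this plan, of $d_b$ uniform numbers in $[K-q_b]$ for each $b<\theta$, and of one uniform number in $[q_\theta]$. The numbers are independent given the plan. A column with this seed follows the plan, and the numbers give the ranks of its addressees within $[K]\setminus\cQ_b$ and $\cQ_\theta$. Repeated addressees are harmless. The column is always addressed to some server of $\cQ_B$, and we assign it to such a server.

Fix any history. Given the plan, the column is open at round $b\le\theta$ with probability
\[
\prod_{a<b}\Big(\frac{K-q_b}{K-q_a}\Big)^{d_a}=\sigma_b+o(1),
\]
independently of the numbers used in round $b$. A given server is therefore addressed in round $b$ with probability at most $(\E s_b+o(1))/(K-q_b)$ if it is unfinished, and $(\E u_b+o(1))/q_b$ if it is finished. By \eqref{e:cap}, both are at most $(c_b+o(1))/K$.

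For each $K$ there are finitely many seeds. Distribute them over the $N$ columns in proportion to their probabilities, with $N$ so large that the rounding errors total $o(N/K)$. Then, for every history, $(c_b+o(1))N/K$ slots suffice in round $b$. By \eqref{e:slot}, $L_b\le(c_b+o(1))L_0$. Since $\cL_{\rm lin}$ is closed, it contains $\cP$.

\subsection{Converse in Proposition~\ref{p:region}}\label{s:conv}

Give a delivery in round $b$ the price $\lambda_b\ge0$ if its addressee is unfinished, and $\nu_b\ge0$ if it is finished. Let
\[
\Gamma=\inf_\pi\sum_b\big(\lambda_bs_b(\pi)+\nu_bu_b(\pi)\big).
\]
A vector $\cv\ge0$ belongs to $\cP$ as soon as
\begin{equation}\label{e:dual}
\sum_b\big((1-z_b)\lambda_b+z_b\nu_b\big)c_b\ge\Gamma
\end{equation}
holds for all prices. Indeed, if $\cv\notin\cP$, then for some $\epsilon>0$ the point $((1-z_b)(c_b+\epsilon),z_b(c_b+\epsilon))_b$ lies outside the convex set $\mathrm{conv}\{(s_b(\pi),u_b(\pi))_b\}+\mathbb{R}_+^{2B}$. A separating hyperplane gives nonnegative prices, not all zero, for which \eqref{e:dual} fails. Since $\Gamma$ is nondecreasing in the prices, it suffices to prove \eqref{e:dual} when all prices are positive.

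We use three lemmas. The first bounds what one message can deliver to $h$ servers. The second merges the messages of all histories into one. The third shows that a random group of $h$ servers obtains many columns from the merged message. Put
\[
\gamma_h=h\mu+\sum_{i=1}^h\frac1i .
\]

\begin{lemma}\label{l:one}
Let $\KK$ be a finite field, and let $\mathbf{E}_1,\dots,\mathbf{E}_h$ be matrices over $\KK$ with $M$ columns and rank at most $\mu M$. Let $f:\KK^{M\times N'}\to\KK^S$ be any function. Suppose that there are $R$ indices $j$, each with a $k(j)\in[h]$, such that the $j$th column of $\mathbf{Y}\in\KK^{M\times N'}$ is a function of $(f(\mathbf{Y}),\mathbf{E}_{k(j)}\mathbf{Y})$. Then $(1-\mu)MR\le\gamma_hS$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The histories form a rooted tree whose nodes at level $b\in[B]$ are the values of $\cH_b$. Write $b(v)$ for the level of node $v$. Given weights $\omega_v\ge0$ on the non-root nodes and a set $\Lambda$ of leaves, a \emph{cut} is a set of non-root nodes that meets every path from the root to $\Lambda$. Let $\kappa(\Lambda,\omega)$ be the least weight of a cut. By the max-flow min-cut theorem, one can place nonnegative flows of total $\kappa(\Lambda,\omega)$ on the paths to $\Lambda$, with at most $\omega_v$ passing through each $v$. The flows can be taken integral if the weights are integers.

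For $\cG\subseteq[K]$, let $\Lambda_{j,\cG}$ be the set of leaves at which column $j$ is assigned to a member of $\cG$.

\begin{lemma}\label{l:tree}
For any scheme with linear shuffling, any set $\cG$ of $h$ servers and any weights,
\begin{equation}\label{e:tree}
(1-\mu)\sum_{j=1}^N\kappa(\Lambda_{j,\cG},\omega)\le\gamma_h\sum_v\omega_vL_{b(v)}.
\end{equation}
\end{lemma}
\begin{proof}
Both sides are continuous and homogeneous in $\omega$, so let the weights be positive integers. Write $\kappa_j=\kappa(\Lambda_{j,\cG},\omega)$. View each column as $M=mT$ bits. Then each $\mathbf{E}_k$ is a binary matrix of rank at most $\mu M$, and the message at node $v$ consists of at most $ML_{b(v)}$ binary linear forms in $\mathbf{Y}$. A bit that a server can decode lies in the span of its IVs and the received forms. The scheme therefore remains correct when the entries of $\mathbf{Y}$ are taken in a finite extension $\KK$ of $\F_2$.

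\emph{Nested subspaces:} Give the root the weight $s$ equal to the total weight of level one. We claim that, for large $\KK$, there are subspaces $V_v\subseteq\KK^s$ with $\dim V_v\le\omega_v$, each contained in the subspace of its parent, such that
\begin{equation}\label{e:span}
\dim\sum_{v\in\Lambda_{j,\cG}}V_v\ge\kappa_j\qquad\text{for all } j.
\end{equation}
We use the polynomial argument of network coding \cite{KM}. Attach to each node $v$ with parent $v'$ an $\omega_{v'}\times\omega_v$ matrix $\boldsymbol\Theta_v$. Let $\mathbf{P}_v$ be the product of these matrices along the path from the root to $v$, and let $V_v$ be its column space. Only \eqref{e:span} needs checking.

For one $j$, split an integral maximum flow into $\kappa_j$ unit paths. At each node $v$, including the root, give the paths through $v$ distinct unit vectors of $\KK^{\omega_v}$. Choose $\boldsymbol\Theta_v$ to map the vector of each path at $v$ to its vector at $v'$. Then the matrix $[\mathbf{P}_v]_{v\in\Lambda_{j,\cG}}$ has $\kappa_j$ distinct unit vectors among its columns. So one of its minors of order $\kappa_j$ is a nonzero polynomial in the entries of the $\boldsymbol\Theta_v$. Over a large $\KK$, the product of these $N$ polynomials is nonzero at some point. This proves the claim.

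\emph{Merging the messages:} Let $\mathbf{Z}_1,\dots,\mathbf{Z}_N$ be arbitrary $M\times s$ matrices over $\KK$, and put $\mathbf{Y}(\gv)=[\mathbf{Z}_1\gv,\dots,\mathbf{Z}_N\gv]$ for $\gv\in\KK^s$. Let $f$ list, for each non-root node $v$ and each $\gv$ in a basis of $V_v$, the message of $v$ evaluated at $\mathbf{Y}(\gv)$. Its length is at most $M\sum_v\omega_vL_{b(v)}$.

Take a leaf $v\in\Lambda_{j,\cG}$ and $\gv\in V_v$. By linearity and nesting, $f$ determines all messages on the path to $v$ for the data $\mathbf{Y}(\gv)$. Hence $\mathbf{Z}_j\gv$ is a function of $f$ and $\mathbf{E}_k\mathbf{Z}_1,\dots,\mathbf{E}_k\mathbf{Z}_N$, where $k\in\cG$ is the server that reduces column $j$ at $v$. By \eqref{e:span}, for each $j$ there are $\kappa_j$ linearly independent such vectors $\gv$. Extend them to a basis of $\KK^s$, and regard the vectors $\mathbf{Z}_j\gv$, with $\gv$ in the $j$th basis and $j\in[N]$, as the $sN$ columns of a new data matrix. This change of variables is invertible and commutes with every $\mathbf{E}_k$. Lemma~\ref{l:one} with $R=\sum_j\kappa_j$ gives \eqref{e:tree}.
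\end{proof}

The price of a delivery depends on whether its addressee has finished, whereas the weights in Lemma~\ref{l:tree} are common to the group. We therefore choose a group whose members finish together. Draw a uniform history. Independently, draw $\beta\in[B+1]$ with $\Pr(\beta=b)=(q_b-q_{b-1})/K$. Then let $\cG$ be a uniform $h$-subset of batch $\beta$. By symmetry, $\cG$ is independent of $\beta$. Also, for $k\ne l$,
\begin{equation}\label{e:incl}
\Pr(k\in\cG\mid\cH_B)=h/K,\qquad \Pr(k,l\in\cG\mid\cH_B)=O(K^{-2}).
\end{equation}
Let $p_b=\nu_b$ if $\cG\subseteq\cQ_b$, and $p_b=\lambda_b$ otherwise. For a node $v$ at level $b$, set
\begin{equation}\label{e:weights}
\omega_v^{\cG}=\Pr(\cH_b=v\mid\cG)\,p_b,\qquad\text{so that}\qquad
\sum_{v:\,b(v)=b}\omega^{\cG}_v=\Big(1-\frac{q_b}K\Big)\lambda_b+\frac{q_b}K\nu_b .
\end{equation}

\begin{lemma}\label{l:group}
For fixed $h$ and fixed positive prices,
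\[
\E\,\kappa(\Lambda_{j,\cG},\omega^{\cG})\ge\frac hK\big(\Gamma-o(1)\big),
\]
uniformly over the column $j$ and the assignment rule.
\end{lemma}
\begin{proof}
All implied constants depend only on $h$, the prices and $z_1,\dots,z_B$.

\emph{Step 1: single servers.} Let $p_{k,b}=\nu_b$ if $k\in\cQ_b$, and $p_{k,b}=\lambda_b$ otherwise. For each server $k$, take a minimum cut for $\Lambda_{j,\{k\}}$ under the weights $\Pr(\cH_b=v)p_{k,b}$, and let $\kappa^{(k)}$ be its weight. We show that
\begin{equation}\label{e:single}
\sum_k\kappa^{(k)}\ge\Gamma-o(1).
\end{equation}
Say that $k$ is \emph{called} in round $b$, at cost $p_{k,b}$, if $\cH_b$ is the first node of the history in the cut of $k$. The expected total cost is at most $\sum_k\kappa^{(k)}$. The calls of round $b$ are determined by $\cH_b$, and on every history some server of $\cQ_B$ is called.

Suppose that $i$ servers were called before round $b$ and none of them is in $\cQ_b$. We claim that the expected cost of rounds $b,\dots,B$ given $\cH_b$ is at least $g_b(i)$, where $g_B(i)=\nu_B$ and
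\[
g_b(i)=\min\Big\{\nu_b,\ \min_{0\le d\le\nu_b/\lambda_b}\big[d\lambda_b+\rho_b(i+d)\,g_{b+1}(i+d)\big]\Big\},\qquad
\rho_b(i)=\binom{K-q_{b+1}}{i}\Big/\binom{K-q_b}{i},
\]
with $d$ an integer. In round $B$, a finished server must be called. In a round $b<B$, calling a finished server, or more than $\nu_b/\lambda_b$ unfinished ones, costs at least $\nu_b$. Otherwise $d\le\nu_b/\lambda_b$ unfinished servers are called, and all $i+d$ called servers miss $\cQ_{b+1}$ with probability $\rho_b(i+d)$. The claim follows by backward induction.

Only boundedly many values of $i$ enter $g_1(0)$, and $\rho_b(i)\to((1-z_{b+1})/(1-z_b))^i$. Unrolling the recursion and comparing with \eqref{e:plan}, we see that $g_1(0)$ converges to the cost of some plan. This proves \eqref{e:single}.

Divide a maximum flow for server $k$ by the probability of a leaf. This gives a function $\phi_k\ge0$ of $\cH_B$, vanishing outside $\Lambda_{j,\{k\}}$, with
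\begin{equation}\label{e:flow}
\E\phi_k=\kappa^{(k)},\qquad \phi_{k,b}\triangleq\E[\phi_k\mid\cH_b]\le p_{k,b}.
\end{equation}
At each leaf at most one $\phi_k$ is nonzero, and its server is in $\cQ_B$. Hence $\sum_k\phi_k\le\nu_B$.

\emph{Step 2: the flows of a group nearly fit together.} Put
\[
\phi=\sum_{k\in\cG}\phi_k,\qquad f_b=\E[\phi\mid\cG,\cH_b],\qquad \bar f_b=\sum_{k\in\cG}\phi_{k,b}.
\]
We show that
\begin{equation}\label{e:excess}
\E\big[((f_b-p_b)^+)^2\big]=O(K^{-2}).
\end{equation}
Each term of $\bar f_b$ is at most $p_b$, by \eqref{e:flow}. Therefore
\[
((\bar f_b-p_b)^+)^2\le\bar f_b\Big(\bar f_b-\max_{k\in\cG}\phi_{k,b}\Big)\le\sum_{k,l\in\cG,\ k\ne l}\phi_{k,b}\phi_{l,b}.
\]
The right side has mean $O(K^{-2})$, by \eqref{e:incl} and $\sum_k\phi_{k,b}\le\nu_B$. It remains to prove that $\E(f_b-\bar f_b)^2=O(K^{-2})$.

Let $J$ be a uniform member of $\cG$. By \eqref{e:incl}, $J$ is uniform on $[K]$ and independent of the history, so $\E\phi_J^2\le\nu_B^2/K$. Define
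\[
\xi_0=\E[\phi_J\mid\cH_b,J,\beta],\qquad \xi_1=\E[\phi_J\mid\cH_b,J,\beta,\cG].
\]
Given $(\cH_b,J)$, the variables $\beta$ and $\cG$ are independent. Indeed, if $J\in\cQ_b$ then $\beta$ is determined. If $J\notin\cQ_b$ then, for every value of $\beta$, the set $\cG\setminus\{J\}$ is a uniform $(h-1)$-subset of $\Omega=[K]\setminus(\cQ_b\cup\{J\})$. It follows that $\E[\xi_0\mid\cH_b,J,\cG]=\E[\phi_J\mid\cH_b,J]=\phi_{J,b}$. Averaging over $J\in\cG$ gives
\begin{equation}\label{e:diff}
f_b-\bar f_b=h\,\E[\xi_1-\xi_0\mid\cG,\cH_b].
\end{equation}

Now condition on $(\cH_b,J,\beta)$. If $\beta\le b$, then $\cG$ is independent of the later batches, and $\xi_1=\xi_0$. If $\beta>b$, the servers of batch $\beta$ other than $J$ form a uniform subset $\mathcal B$ of $\Omega$ of a prescribed size, and both $|\mathcal B|$ and $|\Omega|$ are of order $K$. For each of the $D=\binom{|\Omega|}{h-1}$ subsets $\cS\subseteq\Omega$ of size $h-1$, let
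\[
I_\cS=\frac{1\{\cS\subseteq\mathcal B\}}{\Pr(\cS\subseteq\mathcal B)},\qquad a_\cS=\Cov(\phi_J,I_\cS).
\]
By Bayes' rule, $\xi_1-\xi_0=a_{\cG\setminus\{J\}}$.

A given set of $i\le2h$ servers of $\Omega$ lies in $\mathcal B$ with probability $(|\mathcal B|/|\Omega|)^i(1+O(1/K))$. Thus $\Cov(I_\cS,I_{\cS'})$ is $O(1/K)$ for disjoint $\cS,\cS'$, and $O(1)$ for the $O(D/K)$ sets $\cS'$ that meet $\cS$. The absolute row sums of the covariance matrix, and hence its largest eigenvalue, are $O(D/K)$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_\cS a_\cS^2\Big)^2=\Cov\Big(\phi_J,\sum_\cS a_\cS I_\cS\Big)^2\le\mathrm{Var}(\phi_J)\;O(D/K)\sum_\cS a_\cS^2 .
\]
So the conditional mean of $(\xi_1-\xi_0)^2$, which is $\sum_\cS a_\cS^2/D$, is at most $O(1/K)$ times that of $\phi_J^2$. Removing the conditioning gives $\E(\xi_1-\xi_0)^2=O(K^{-2})$. With \eqref{e:diff} and Jensen's inequality, this completes the proof of \eqref{e:excess}.

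\emph{Step 3: comparison with a cut.} Given $\cG$, take a minimum cut for $\Lambda_{j,\cG}$ under $\omega^\cG$. Since $\phi\ge0$ vanishes outside $\Lambda_{j,\cG}$, the mean $\E[\phi\mid\cG]$ is at most the sum of $\Pr(\cH_b=v\mid\cG)f_b$ over the nodes $v$ of the cut. For any $\epsilon>0$,
\[
f_b\le(1+\epsilon)p_b+\frac{((f_b-p_b)^+)^2}{4\epsilon p_b}.
\]
Taking $\epsilon=K^{-1/2}$ and using \eqref{e:excess} at each level, we obtain
\[
\E\phi\le(1+K^{-1/2})\,\E\,\kappa(\Lambda_{j,\cG},\omega^\cG)+O(K^{-3/2}).
\]
Finally, $\E\phi=(h/K)\sum_k\kappa^{(k)}$ by \eqref{e:incl} and \eqref{e:flow}, and \eqref{e:single} gives the lemma.
\end{proof}

Now let $\cv\in\cL_{\rm lin}$. Apply Lemma~\ref{l:tree} with the weights \eqref{e:weights}, average over $\cG$, and use Lemma~\ref{l:group}. Since $(1-\mu)Nh/K=h\mu L_0$, we get
\begin{equation}\label{e:last}
\Gamma-o(1)\le\frac{\gamma_h}{h\mu}\sum_b\Big(\Big(1-\frac{q_b}K\Big)\lambda_b+\frac{q_b}K\nu_b\Big)\frac{L_b}{L_0}.
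\end{equation}
Let $K\to\infty$ and then $h\to\infty$. As $\gamma_h/(h\mu)\to1$, this yields \eqref{e:dual}, and Proposition~\ref{p:region} is proved.

\subsection{Proofs of Propositions~\ref{p:free}--\ref{p:nonlin}}\label{s:cor}

\emph{Proposition~\ref{p:free}:} Write $c^-=\sum_{b<B}c_b$. Suppose first that $c^-\le1$ and $\sum_bc_b=1/z_B$. For each $b<B$, use with probability $z_bc_b$ the plan with $\theta=b$ and all $d_a=0$. Use with probability $(1-z_b)c_b$ the plan with $\theta=B$ whose only nonzero entry is $d_b=1$. With the remaining probability $1-c^-$, take $\theta=B$ and all $d_a=0$. Then \eqref{e:cap} holds for $b<B$, and
\[
\E u_B=(1-z_B)c^-+1-c^-=z_Bc_B.
\]

For the other direction, let $\alpha_b=(z_B-z_b)/(1-z_b)$ and $\eta=\min_{b<B}\alpha_b\in(0,1)$. It suffices to show that \eqref{e:cap} implies
\begin{equation}\label{e:free}
z_B\sum_bc_b\ge1+\eta^2(c^--1)^+,
\end{equation}
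since this inequality passes to the closure. Run the random plan in an experiment in which each unfinished addressee of round $a$, independently of the others, is still unfinished at round $b\ge a$ with probability $(1-z_b)/(1-z_a)$. Let $n_1\ge1$ be the number of deliveries whose addressees finish by round $B$, and let $n_2$ be the number of deliveries made before round $B$. Then
\[
\E n_1=\sum_b\E(u_b+\alpha_bs_b),\qquad \E n_2=\sum_{b<B}\E(u_b+s_b).
\]
Consider a delivery made before round $B$, other than the first one. When it is made, the first addressee is unfinished. Conditionally on the past, both addressees finish by round $B$ with probability at least $\eta^2$, and each such event contributes one to $n_1-1$. Hence $\E n_1-1\ge\eta^2(\E n_2-1)^+$. On the other hand, weighting the slacks in \eqref{e:cap} by $\alpha_b$ and $1$ gives
\[
z_B\sum_bc_b-\E n_1\ge\eta\,(c^--\E n_2)\ge0 .
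\]
Adding the two inequalities proves \eqref{e:free}.

\emph{Proposition~\ref{p:two}:} If $w\le0$, the plan $\theta=1$ satisfies \eqref{e:cap}. Let $w>0$ and $w'=\Pr(\theta=2)$. Conditions \eqref{e:cap} read
\[
w'\ge w,\qquad w'\,\E[d_1\mid\theta=2]\le wx,\qquad w'\,\E[\rho^{d_1}\mid\theta=2]\le z_2c_2 .
\]
Since $\psi$ is convex and decreasing, they imply $z_2c_2\ge w'\psi(wx/w')\ge w\psi(x)$. Equality is attained when $w'=w$ and $d_1\in\{\lfloor x\rfloor,\lceil x\rceil\}$ has mean $x$. The resulting set is closed, because $w\psi(x)$ is continuous in $c_1$ and tends to zero with $w$.

\emph{Proposition~\ref{p:nonlin}:} Linearity of the shuffle was used only in Lemma~\ref{l:tree}, for which we give a substitute. Let $t$ be exponential with mean one, and let $\omega(t)$ be $\omega$ with the weights of level one multiplied by $t$.

Fix a node $v$ at level one with $\omega_v>0$. Keep each child $v'$ independently with probability $1-e^{-\omega_{v'}/\omega_v}\le\omega_{v'}/\omega_v$. If $W_{vj}$ is the total weight of the children of $v$ in $\Lambda_{j,\cG}$, then at least one of them is kept with probability
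\[
1-e^{-W_{vj}/\omega_v}=\E\min\{t\omega_v,W_{vj}\}/\omega_v .
\]
In that case a member of $\cG$ can decode column $j$ from the messages of $v$ and of the kept children. Apply Lemma~\ref{l:one} over $\F_2$ to these messages, take expectations, multiply by $\omega_v$ and sum over $v$. Since $\kappa(\Lambda_{j,\cG},\omega(t))=\sum_v\min\{t\omega_v,W_{vj}\}$, we obtain \eqref{e:tree} with $\E_t\,\kappa(\Lambda_{j,\cG},\omega(t))$ in place of $\kappa(\Lambda_{j,\cG},\omega)$.

Let $\Gamma_t$ be the value of $\Gamma$ when $\lambda_1$ and $\nu_1$ are multiplied by $t$. Repeat the derivation of \eqref{e:last}, using Lemma~\ref{l:group} for each $t>0$ and Fatou's lemma. This gives
\begin{equation}\label{e:soft}
\sum_{b=1}^2\big((1-z_b)\lambda_b+z_b\nu_b\big)c_b\ge\E\,\Gamma_t
\end{equation}
for positive prices, and by monotonicity for nonnegative ones. We have $\Gamma_t\ge\min\{t,1\}\Gamma$ and $\E\min\{t,1\}=1-1/e$. So $\frac e{e-1}\cv$ satisfies \eqref{e:dual} and lies in $\cP=\cL_{\rm lin}$.

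For \eqref{e:nonlin}, take $y\in(0,1]$ and the prices
\[
\lambda_1=y\ln(1/\rho),\qquad \nu_1=y(1-\ln y),\qquad \lambda_2=0,\qquad \nu_2=1.
\]
Then $\Gamma_t=\min\{t\nu_1,\inf_d(t\lambda_1d+\rho^d)\}$. Since $tya+e^{-a}\ge ty(1-\ln(ty))$ for all real $a$, we have $\Gamma_t\ge t\nu_1-y(t\ln t)^+$. Integration by parts gives
\[
\E(t\ln t)^+=\int_1^\infty\Big(1+\frac1t\Big)e^{-t}\,dt=0.587\ldots<0.6 .
\]
Hence \eqref{e:soft} implies $z_2c_2\ge wy\,(1-\ln y+x\ln\rho-0.6/w)$. The choice $y=e^{-0.6/w}\rho^x$ gives \eqref{e:nonlin}.

\section{Concluding Remarks}\label{s:end}

The repetitions in the code of \cite{ZS} correct erasures and create multicasting opportunities. We have seen that they also allow the shuffle to start before its receivers are known. In large systems, no linear storage code with linear shuffling uses the waiting time better than speculative delivery of whole columns with this code.

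Two questions are not settled here. The first is whether $\cL=\cL_{\rm lin}$: for nonlinear early shuffling we have only the two-round bounds of Proposition~\ref{p:nonlin}. The second is the exact region for finite $K$, where the finer structure of the storage code can matter.

\appendix[Proof of Lemma~\ref{l:one}]

The proof applies one encoder to successive shifts of the demands. This device is borrowed from the proof of \cite[Theorem~4]{YMA}, a converse for coded caching with arbitrary placement that is tight for many files and large caches. Here all columns are encoded separately, and this lets the argument cover every $\mu$.

Let $R_k$ be the number of indices $j$ with $k(j)=k$, and order the servers so that $R_1\ge\dots\ge R_h$. It suffices to prove
\begin{equation}\label{e:level}
(1-\mu)MR_i\le(\mu+1/i)S\qquad\text{for each } i\in[h],
\end{equation}
and to sum over $i$. Assume $R_i>0$. Keep $R_i$ of the columns of each server $k\le i$, and set all other columns to zero. Then $f$ is a function of $i$ blocks of $F=MR_i$ symbols each. Server $k$ recovers the $k$th block from $f$ and the products of $\mathbf{E}_k$ with all the blocks.

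Let $W_1,\dots,W_i$ be independent uniform blocks, and let $W_u=0$ for $u\le0$. For $g,k\in[i]$, define
\[
U_g=f(W_{2-g},W_{3-g},\dots,W_{i+1-g}),\qquad Z_k=(\mathbf{E}_kW_1,\dots,\mathbf{E}_kW_i).
\]
Then $(U_g,Z_k)$ determines $W_{k+1-g}$. With entropies in $\KK$-symbols and $W_{>u}=(W_{u+1},\dots,W_i)$, put
\[
\Phi(g,u)=H(U_1,\dots,U_g\mid W_{>u}),\qquad \Phi_k(g,u)=H(U_1,\dots,U_g\mid W_{>u},Z_k).
\]
Both vanish if $g=0$ or $u=0$. For $k\in[i]$ and $g,u\ge1$ with $g+u=k+1$,
\begin{align*}
\Phi(g,u)-\Phi(g-1,u)&\stackrel{(a)}{\ge}\Phi_k(g,u)-\Phi_k(g-1,u)\\
&\stackrel{(b)}{=}H(W_u\mid W_{>u},Z_k)+\Phi_k(g,u-1)-\Phi_k(g-1,u)\\
&\stackrel{(c)}{\ge}(1-\mu)F+\Phi_k(g,u-1)-\Phi_k(g-1,u).
\end{align*}
Step $(a)$ adds $Z_k$ to the conditioning in $H(U_g\mid U_1,\dots,U_{g-1},W_{>u})$. Step $(b)$ holds because $(U_g,Z_k)$ determines $W_u$. Step $(c)$ uses the independence of the blocks and the bound on the rank of $\mathbf{E}_k$.

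Sum over $g\in[k]$. The terms in $\Phi_k$ telescope to $\Phi_k(k,0)-\Phi_k(0,k)=0$. With $\Sigma_k=\sum_{g=1}^k\Phi(g,k+1-g)$ and $\Sigma_0=0$, we get $\Sigma_k-\Sigma_{k-1}\ge k(1-\mu)F$. Since $\Phi(g,u)\le\min\{gS,uF\}$, it follows that
\[
\frac{i(i+1)}2(1-\mu)F\le\sum_{g=1}^i\min\{gS,(i+1-g)F\}\le\frac{(i+1)^2}2\,\frac{SF}{S+F}.
\]
In the last step the sum is bounded by the integral over $[0,i+1]$, which is valid because the summand is concave in $g$ and vanishes at both ends. Rearranging gives $i(1-\mu)F\le(1+i\mu)S$, which is \eqref{e:level}.

\end{document}
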